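# Competing with the Best Admissible Path Expert

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of $p$ structured predictors with outputs of length $l$ defines $p^l$ path experts. When outputs must be accepted by an automaton, Cortes, Kuznetsov and Mohri (2014) propose to delete each path expert that produces an inadmissible sequence. Deciding whether any path expert survives turns out to be NP-complete. We show that an efficient learner can nevertheless compete with the best survivor while always predicting an admissible sequence. For the Hamming loss, the regret is at most $l\sqrt{2T\log p}$. Our main result covers every non-decreasing concave function of the Hamming distance and achieves a factor $1+\epsilon$ in polynomial time for each fixed $\epsilon$. A factor of one is impossible for this class unless NP = RP. The proof rests on a voting rule that does not depend on the loss, reads only marginals of order $O(\epsilon^{-5})$, and controls the distance to every target at every scale.

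## 1. Introduction

Outputs in structured prediction are often subject to hard constraints. A tag sequence must describe a valid segmentation, for example, and a pronunciation must respect the phonotactics of the language. The ensemble methods of Cortes et al. (2014) compete with the best *path expert*, which follows a possibly different base predictor at each position. Such splicing can violate the constraints even when every base predictor respects them.

In their Appendix A, those authors describe the constraints by a finite automaton and prune the graph of path experts after each input. We will see that the pruned graph can be exponentially large and that finding one path in it is NP-hard. This raises the following question.

> Can an efficient learner always predict an admissible sequence and do as well as the best admissible path expert, although it cannot find any admissible path expert? For which losses?

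We study losses of the form $g(d)$, where $d$ is the Hamming distance. For linear $g$, a small change to the weighted majority algorithm gives a positive answer (Section 3).

The main case is that of a concave $g$, such as $\min(d,r)$, $\sqrt d$ or $\log(1+d)$, under which a few very poor predictions do not dominate the average. These losses are not additive along paths. Training with the Hamming loss guarantees only a factor $l\,g(1)/g(l)$, which is $\sqrt l$ for the square root. We achieve $1+\epsilon$ for all concave $g$ and all automata. The exponent of the running time depends on $\epsilon$ alone, but it is large, so this is a complexity result rather than a practical method.

Section 4 presents the voting rule and Section 5 the learning algorithm. Section 6 treats arbitrary monotone losses in the unconstrained case. Section 7 gives lower bounds and Section 8 discusses related work.

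## 2. Learning scenario

### 2.1. Admissible path experts

Let $\Sigma$ be a finite alphabet. On input $\mathbf x$, expert $j\in[p]$ predicts $h_j^k(\mathbf x)\in\Sigma$ at position $k\in[l]$. A path expert $\mathsf h=(j_1,\dots,j_l)\in\mathsf H=[p]^l$ predicts $\mathsf h(\mathbf x)=(h^1_{j_1}(\mathbf x),\dots,h^l_{j_l}(\mathbf x))$.

At round $t\in[T]$, the learner receives the experts' predictions on $\mathbf x_t$ and a possibly non-deterministic automaton $A_t$. We identify $A_t$ with the set of words of length $l$ that it accepts, assumed non-empty. The learner draws a prediction $\widehat{\mathbf y}_t\in A_t$ and then sees the target $\mathbf y_t\in\Sigma^l$. The sequence of triples $(\mathbf x_t,A_t,\mathbf y_t)$ is arbitrary and fixed in advance.

We call $\mathsf h$ *admissible* if $\mathsf h(\mathbf x_t)\in A_t$ for all $t$. Our bounds hold for every path expert, in terms of
$$e_t(\mathsf h)=d(\mathsf h(\mathbf x_t),\mathbf y_t)+d(\mathsf h(\mathbf x_t),A_t).$$
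The second term vanishes for admissible path experts. The bounds remain meaningful when no path expert is admissible.

A *loss profile* is a non-decreasing function $g\colon[0,\infty)\to[0,1]$ with $g(0)=0$ and $g(s)=1$ for $s\ge l$. Its values at $0,\dots,l$ are rational and known to the learner. These values, the alphabet and the automata count toward the input size. Logarithms are natural.

### 2.2. The cost of pruning

**Proposition 1.** *Let $p=2$ and let each $A_t$ be the set of binary words containing a $1$. Deciding whether an admissible path expert exists is NP-complete. Moreover, for even $l$, there are $l$ inputs for which any graph whose source-to-sink paths spell exactly the admissible path experts has at least $2^{l/2}$ vertices.*

*Proof.* View $j_k$ as a Boolean variable. Given a clause, let expert $j$ predict $1$ at position $k$ exactly when setting $j_k=j$ satisfies the clause. With one input per clause, the admissible path experts are the satisfying assignments. This proves the first claim.

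The equalities $j_k=j_{k+l/2}$, $k\le l/2$, can be written as $l$ clauses. The admissible path experts are then the sequences $uu$ with $u\in[2]^{l/2}$. Paths spelling $uu$ and $u'u'$ with $u\neq u'$ cannot share their middle vertex, since the graph would then also spell $uu'$. □

### 2.3. Marginals

Let $Q$ be the set of tuples $q=(q_1,\dots,q_l)$ of distributions over $\Sigma$, with the distance
$$\|q-q'\|=\sum_{k=1}^l\mathrm{TV}(q_k,q'_k),$$
where TV is the total variation distance. We identify words with tuples of point masses. For a word $\mathbf y$, the quantity $\|q-\mathbf y\|=\sum_k(1-q_k(y^k))$ is the expected Hamming distance between $\mathbf y$ and any random word with marginals $q$.

Let $P_A\subseteq Q$ be the convex hull of $A$. Unrolling the automaton for $l$ steps gives an acyclic graph, and $P_A$ is the set of label marginals of its unit flows. A point $\Pi_A(q)\in P_A$ nearest to $q$ can therefore be found by linear programming. A random walk along the corresponding flow gives a word of $A$ with marginals $\Pi_A(q)$.

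For given $A$ and $\mathbf y$, define the convex function
$$\rho(q)=\|q-\mathbf y\|+\operatorname{dist}(q,P_A).$$
By the triangle inequality,
$$\|\Pi_A(q)-\mathbf y\|\le\rho(q).\tag{1}$$
The distance to a word $\mathbf z$ is affine on $Q$, so $\operatorname{dist}(\mathbf z,P_A)=d(\mathbf z,A)$. Thus the function $\rho_t$ of round $t$ satisfies $\rho_t(\mathsf h(\mathbf x_t))=e_t(\mathsf h)$.

## 3. Hamming loss

For the Hamming loss, it suffices to keep the full graph and charge its edges for their share of the inadmissibility. Since $\|q-q'\|=\max_{u\in[0,1]^{l\times\Sigma}}\langle u,q-q'\rangle$, linear programming duality gives
$$\operatorname{dist}(q,P_A)=\max_{u\in[0,1]^{l\times\Sigma}}\Big(\langle u,q\rangle-\max_{\mathbf z\in A}\langle u,\mathbf z\rangle\Big).\tag{2}$$

The algorithm keeps a distribution $w_{t,k\cdot}$ over the experts at each position. At round $t$, it forms the marginals $q_t$ given by $q_{t,k}(a)=\sum_j w_{t,kj}\mathbf 1_{h_j^k(\mathbf x_t)=a}$, and draws an admissible word with marginals $\Pi_{A_t}(q_t)$. Let $u_t$ attain the maximum in (2) for $q_t$ and $A_t$. The edge losses are
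$$\ell_t(k,j)=\mathbf 1_{h_j^k(\mathbf x_t)\ne y_t^k}+u_t\big(k,h_j^k(\mathbf x_t)\big)\in[0,2],$$
and the weights are $w_{t,kj}\propto\exp\big(-\sqrt{2\log p/T}\,\sum_{t'<t}\ell_{t'}(k,j)\big)$. Each round requires one linear program of polynomial size.

**Theorem 2.** *The predictions of this algorithm are admissible and satisfy*
$$\sum_{t=1}^T\mathbb E[d(\widehat{\mathbf y}_t,\mathbf y_t)]\le\min_{\mathsf h\in\mathsf H}\sum_{t=1}^Te_t(\mathsf h)+l\sqrt{2T\log p}.$$

*Proof.* Let $b_t=\max_{\mathbf z\in A_t}\langle u_t,\mathbf z\rangle$. By (1) and the choice of $u_t$,
$$\mathbb E[d(\widehat{\mathbf y}_t,\mathbf y_t)]\le\rho_t(q_t)=\sum_{k,j}w_{t,kj}\ell_t(k,j)-b_t.$$
For $\mathsf h=(j_1,\dots,j_l)$, equation (2) gives $e_t(\mathsf h)\ge\sum_k\ell_t(k,j_k)-b_t$. At each position, the regret of exponential weights for losses in $[0,2]$ is at most $\sqrt{2T\log p}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Summing over the positions proves the claim. □

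The coefficient of $d(\mathsf h(\mathbf x_t),A_t)$ cannot be replaced by a constant below one. Let $A_t$ be the set of binary words of weight one and let $\mathbf y_t$ be uniform in $A_t$. Every admissible prediction has expected loss $2-2/l$, while the word $0^l$ is at distance one from both $\mathbf y_t$ and $A_t$.

## 4. A voting rule based on local marginals

A concave loss depends on whether errors occur together, which the weights $w_{t,kj}$ do not record. In this section, we give a rule that uses joint weights on a bounded number of positions. We fix an input $\mathbf x$ and an automaton $A$.

### 4.1. Local measures

A *partial assignment* $\alpha$ selects an expert at each of $|\alpha|$ positions. We write $\alpha\wedge(k,j)$ for its extension by expert $j$ at position $k$. If $k$ is already assigned, this is either $\alpha$ itself or a contradiction, which has weight zero.

A *local measure of order $n$* is a vector $\nu$ of non-negative weights, indexed by the partial assignments with $|\alpha|\le n$, such that
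$$\sum_{j=1}^p\nu(\alpha\wedge(k,j))=\nu(\alpha)\qquad\text{for all }k\text{ and all }|\alpha|<n.$$
Its mass is $\nu(\emptyset)$. A local measure of mass one is a *local distribution*. The marginals of a distribution over $\mathsf H$ form a local distribution, though not every local distribution arises in this way. In particular, a path expert $\mathsf h$ defines the local distribution $\delta_{\mathsf h}$, with entry $1$ if $\alpha$ agrees with $\mathsf h$ and $0$ otherwise.

For $|\alpha|<n$ and $\nu(\alpha)>0$, define the conditional marginals $q^{\nu,\alpha}\in Q$ by
$$q^{\nu,\alpha}_k(a)=\sum_{j\colon h_j^k(\mathbf x)=a}\frac{\nu(\alpha\wedge(k,j))}{\nu(\alpha)}.$$
Given a target $\mathbf y$, we say that $\nu$ is *$s$-close* if $\rho(q^{\nu,\alpha})\le s$ for all such $\alpha$. Since $\rho$ is convex, a non-negative combination of $s$-close measures is $s$-close. The measure $\delta_{\mathsf h}$ is $\rho(\mathsf h(\mathbf x))$-close.

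### 4.2. The rule

Fix $\epsilon\in(0,1]$ and set
$$\theta=\frac1{\lceil 6/\epsilon\rceil},\qquad\lambda=\frac{1+\theta}{1-\theta},\qquad N=6\theta^{-5},\qquad n=7\theta^{-5}.$$
Then $\lambda^2=1+4\theta/(1-\theta)^2\le1+\epsilon$.

For $q\in Q$, let $c_k$ be a most likely label under $q_k$ and let $v_k=1-q_k(c_k)$. We call the positions in $U(q)=\{k\colon v_k>\theta^2\}$ *contested*. Let $q^\circ$ be obtained from $q$ by replacing $q_k$ with the point mass at $c_k$ at each uncontested position.

---

**Algorithm 1** VOTE$(\mu,\mathbf x,A)$.

**Inputs:** a local distribution $\mu$ of order $n$; the experts' predictions on $\mathbf x$; an automaton $A$.

1. Draw $\tau$ uniformly from $\{0,\dots,N-1\}$ and set $\alpha_0=\emptyset$.
2. For $i=0,\dots,\tau-1$:
   - if $U(q^{\mu,\alpha_i})$ is empty, set $\alpha_{i+1}=\alpha_i$;
   - otherwise draw $k$ uniformly from this set, draw $j$ with probability $\mu(\alpha_i\wedge(k,j))/\mu(\alpha_i)$, and set $\alpha_{i+1}=\alpha_i\wedge(k,j)$.
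3. Set $q=q^{\mu,\alpha_\tau}$ and $\widehat q=\Pi_A(q^\circ)$.

**Return** a random word $\widehat{\mathbf y}\in A$ with marginals $\widehat q$.

---

The rule uses neither the loss nor the target.

### 4.3. Guarantee

**Theorem 3.** *Let $\mathbf y\in\Sigma^l$ and $s\ge0$. Suppose that $\nu$ is an $s$-close local measure of mass $1-\eta$ with $\nu\le\mu$ coordinate-wise. Then*
$$\Pr\big[\|\widehat q-\mathbf y\|>\lambda s\big]\le\lambda\eta.$$

If $\mu$ comes from a true distribution over path experts with $\mathsf h(\mathbf x)\in A$, we can take for $\nu$ its restriction to those within distance $s$ of $\mathbf y$. The theorem then reads
$$\Pr\big[\|\widehat q-\mathbf y\|>\lambda s\big]\le\lambda\Pr\big[d(\mathsf h(\mathbf x),\mathbf y)>s\big]\qquad\text{for all }\mathbf y\text{ and }s.\tag{3}$$
Both errors are multiplicative, and the order $n$ does not depend on $l$, $p$ or $A$.

The proof first shows that most steps reveal little about whether we are sampling from $\nu$. It then shows that stopping at such a step gives an accurate prediction.

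*Proof.* For the analysis, run the loop for $N$ steps, independently of $\tau$. Let $\pi_i=\nu(\alpha_i)/\mu(\alpha_i)\in[0,1]$. By the consistency equations, $(\pi_i)$ is a martingale with $\pi_0=1-\eta$. Let $\kappa_i$ be the average of $\mathrm{KL}(q_k^{\nu,\alpha_i}\,\|\,q_k^{\mu,\alpha_i})$ over $k\in U(q^{\mu,\alpha_i})$. Set $\kappa_i=0$ if that set is empty or if $\pi_i=0$.

*Step 1: most steps are uninformative.* Suppose that $\pi_i>0$ and that position $k$ is drawn at step $i$. Let $w$ and $w'$ be the conditional distributions of the expert at $k$ given $\alpha_i$, under $\mu$ and $\nu$ respectively. Then $\pi_{i+1}=\pi_iw'_j/w_j$ with probability $w_j$, so
$$\mathbb E[\pi_{i+1}\log\pi_{i+1}\mid\alpha_i,k]=\pi_i\log\pi_i+\pi_i\,\mathrm{KL}(w'\,\|\,w).$$
Passing from experts to their labels cannot increase the relative entropy. Averaging over $k$ and summing over $i$ gives
$$\sum_{i=0}^{N-1}\mathbb E[\pi_i\kappa_i]\le\mathbb E[\pi_N\log\pi_N]-\pi_0\log\pi_0\le-\pi_0\log\pi_0\le\eta.$$

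Call $\alpha_\tau$ *good* if $\pi_\tau\ge\theta$ and $\kappa_\tau\le\theta^4/6$, and define
$$F=\frac{1-\pi_\tau}{1-\theta}+\pi_\tau\mathbf 1_{\kappa_\tau>\theta^4/6}.$$
Then $F\ge0$, and $F\ge1$ whenever $\alpha_\tau$ is not good. Moreover,
$$\mathbb E[F]\le\frac{\eta}{1-\theta}+\frac{6\eta}{\theta^4N}=\frac\eta{1-\theta}+\theta\eta\le\lambda\eta.\tag{4}$$
It remains to show that $\|\widehat q-\mathbf y\|\le\lambda s$ when $\alpha_\tau$ is good.

*Step 2: comparison of the marginals.* Suppose that $\alpha_\tau$ is good. Write $q=q^{\mu,\alpha_\tau}$, $q'=q^{\nu,\alpha_\tau}$, $U=U(q)$ and $V=\sum_{k\in U}v_k\ge\theta^2|U|$. For $a,b\ge0$,
$$|a-b|\le2\sqrt a\,\big|\sqrt a-\sqrt b\big|+\big(\sqrt a-\sqrt b\big)^2\le\frac\theta2a+\frac3\theta\big(\sqrt a-\sqrt b\big)^2.$$
Together with the standard inequality $\sum_a\big(\sqrt{q_k(a)}-\sqrt{q'_k(a)}\big)^2\le\mathrm{KL}(q'_k\|q_k)$, this yields
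$$\mathrm{TV}(q_k,q'_k)\le\sum_{a\ne c_k}|q_k(a)-q'_k(a)|\le\frac\theta2v_k+\frac3\theta\mathrm{KL}(q'_k\|q_k).$$
Summing over the contested positions gives
$$\sum_{k\in U}\mathrm{TV}(q_k,q'_k)\le\frac\theta2V+\frac{\theta^3}2|U|\le\theta V.\tag{5}$$
Since $\nu\le\mu$, we also have $\pi_\tau q'_k\le q_k$ coordinate-wise. Hence
$$1-q'_k(c_k)\le v_k/\pi_\tau\le\theta\qquad\text{for }k\notin U.\tag{6}$$

*Step 3: the error is small relative to $s$.* Let $B=\{k\notin U\colon c_k\ne y^k\}$. For $k\in U$, we have $\mathrm{TV}(q_k,y^k)\ge v_k$, whatever the target. For $k\in B$, we have $\mathrm{TV}(q'_k,y^k)\ge q'_k(c_k)$. Thus (5) and (6) imply
$$s\ge\|q'-\mathbf y\|\ge(1-\theta)(V+|B|).\tag{7}$$
Since $\operatorname{dist}(q^\circ,P_A)\le\|q^\circ-q'\|+\operatorname{dist}(q',P_A)$,
$$\rho(q^\circ)-\rho(q')\le\sum_{k=1}^l\Big[\mathrm{TV}(q^\circ_k,y^k)+\mathrm{TV}(q^\circ_k,q'_k)-\mathrm{TV}(q'_k,y^k)\Big].$$
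For $k\notin U\cup B$, the distribution $q^\circ_k$ is the point mass at $y^k$, so the summand is exactly zero. Every other summand is at most $2\,\mathrm{TV}(q^\circ_k,q'_k)$. By (1), (5), (6) and (7),
$$\|\widehat q-\mathbf y\|\le\rho(q^\circ)\le s+2\theta(V+|B|)\le s+\frac{2\theta s}{1-\theta}=\lambda s.\qquad\square$$

## 5. On-line algorithm

### 5.1. Learning the local distribution

Let $D\le(lp+1)^n$ be the number of partial assignments with $|\alpha|\le n$, and let $W\subseteq[0,1]^D$ be the polytope of local distributions. Fix a loss profile $g$. Once $\mathbf y_t$ is known, we score a vector $\mu\ge0$ by
$$\Gamma_t(\mu)=\max\Big\{\sum_{s=0}^{l-1}(1-g(s))\,\nu_s(\emptyset)\ \colon\ \nu_s\text{ is an }s\text{-close local measure},\ \sum_{s=0}^{l-1}\nu_s\le\mu\Big\},\tag{8}$$
where closeness refers to $(\mathbf x_t,A_t,\mathbf y_t)$.

This is a linear program of size polynomial in $D$ and the input size. Indeed, the vector $m=\nu(\alpha)q^{\nu,\alpha}$ is linear in $\nu$. The condition $\rho_t(q^{\nu,\alpha})\le s$ asks for a flow of value $\nu(\alpha)$ in the unrolled automaton whose label marginals $m'$ satisfy
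$$\sum_k\big(\nu(\alpha)-m_k(y_t^k)\big)+\tfrac12\|m-m'\|_1\le s\,\nu(\alpha).$$
This holds trivially when $\nu(\alpha)=0$.

The program is feasible and bounded, and all its constraints except $\sum_s\nu_s\le\mu$ are homogeneous. If we solve it at $\mu=\mu_t$, the optimal dual variables of that constraint therefore form a vector $f_t\ge0$ with
$$\langle f_t,\mu_t\rangle=\Gamma_t(\mu_t)\qquad\text{and}\qquad\langle f_t,\mu\rangle\ge\Gamma_t(\mu)\ \text{ for all }\mu\ge0.\tag{9}$$

---

**Algorithm 2** On-line learning with VOTE.

**Inputs:** a loss profile $g$; the accuracy $\epsilon$; the horizon $T$.

For $t=1,\dots,T$:

1. Set $\mu_t=\operatorname{argmax}_{\mu\in W}\ \sum_{t'<t}\langle\bar f_{t'},\mu\rangle-\frac12\lceil\sqrt T\rceil\,\|\mu\|_2^2$.
2. Predict $\widehat{\mathbf y}_t=$ VOTE$(\mu_t,\mathbf x_t,A_t)$ and receive $\mathbf y_t$.
3. Solve (8) at $\mu_t$ and set $\bar f_t=\min(f_t,1)$ coordinate-wise.

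---

The dual feasible region does not depend on $\mu_t$, so $f_t$ can be chosen with polynomial bit length, independently of that of $\mu_t$. Step 1 is a convex quadratic program. The total running time is thus polynomial in $D$, $T$ and the input size.

Let $(\nu_{t,s})_{s<l}$ be an optimal solution of (8) at $\mu_t$. Let $R_t$ be a random variable equal to $s$ with probability $\nu_{t,s}(\emptyset)$ for $s<l$, and equal to $l$ otherwise. Then $\mathbb E[g(R_t)]=1-\Gamma_t(\mu_t)$.

**Lemma 4.** *For any loss profile $g$ and any $\mathsf h\in\mathsf H$,*
$$\sum_{t=1}^T\mathbb E[g(R_t)]\le\sum_{t=1}^Tg(e_t(\mathsf h))+2D\sqrt T.$$

*Proof.* Since $\delta_{\mathsf h}$ is $e_t(\mathsf h)$-close, $\Gamma_t(\delta_{\mathsf h})\ge1-g(e_t(\mathsf h))$. This also holds when $e_t(\mathsf h)\ge l$, as the right-hand side is then zero. The entries of $\delta_{\mathsf h}$ are in $\{0,1\}$ and $f_t\ge0$, so (9) gives
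$$\langle\bar f_t,\delta_{\mathsf h}\rangle\ge\min\big(1,\langle f_t,\delta_{\mathsf h}\rangle\big)\ge1-g(e_t(\mathsf h)),\qquad\langle\bar f_t,\mu_t\rangle\le1-\mathbb E[g(R_t)].$$
Step 1 is follow-the-regularized-leader with linear gains and regularizer $\frac\sigma2\|\mu\|_2^2$, where $\sigma=\lceil\sqrt T\rceil$. Its regret against $\delta_{\mathsf h}$ is at most $\frac\sigma2\|\delta_{\mathsf h}\|_2^2+\frac1\sigma\sum_t\|\bar f_t\|_2^2$ (Shalev-Shwartz, 2012). All these vectors lie in $[0,1]^D$, so the regret is at most $2D\sqrt T$. □

### 5.2. Learning guarantees for concave losses

We will use the following fact. For non-negative random variables $X$ and $R$, constants $a,b\ge0$ and a loss profile $g$,
$$\Pr[X>s]\le a\Pr[R>s]+b\ \text{ for all }s\ge0\quad\Longrightarrow\quad\mathbb E[g(X)]\le a\,\mathbb E[g(R)]+b.\tag{10}$$
Indeed, for $u\in[0,1)$, the set $\{g>u\}$ is either $(s,\infty)$ with $s\ge0$ or $[s,\infty)$ with $s>0$. The hypothesis extends to sets of the second kind by taking limits, and (10) follows by integrating over $u$.

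**Theorem 5.** *Let $g$ be a concave loss profile and let $\epsilon\in(0,1]$. Algorithm 2 always predicts an admissible sequence and satisfies*
$$\sum_{t=1}^T\mathbb E\big[g(d(\widehat{\mathbf y}_t,\mathbf y_t))\big]\le(1+\epsilon)\min_{\mathsf h\in\mathsf H}\sum_{t=1}^Tg(e_t(\mathsf h))+4D\sqrt T,$$
*where $D\le(lp+1)^{O(\epsilon^{-5})}$. Its running time is polynomial in $D$, $T$ and the input size.*

*Proof.* Let $Z_t=\|\widehat q_t-\mathbf y_t\|$, where $\widehat q_t$ is computed by VOTE at round $t$. For real $s\in[0,l)$, the measure $\sum_{s'\le s}\nu_{t,s'}$ is $s$-close, is bounded by $\mu_t$, and has mass $\Pr[R_t\le s]$. Theorem 3 gives
$$\Pr[Z_t/\lambda>s]\le\lambda\Pr[R_t>s].$$
For $s\ge l$, the left-hand side is zero.

Given $\widehat q_t$, the expectation of $d(\widehat{\mathbf y}_t,\mathbf y_t)$ is $Z_t$. Concavity and $g(0)=0$ imply $g(z)\le\lambda g(z/\lambda)$. By Jensen's inequality and (10),
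$$\mathbb E\big[g(d(\widehat{\mathbf y}_t,\mathbf y_t))\big]\le\mathbb E[g(Z_t)]\le\lambda\,\mathbb E[g(Z_t/\lambda)]\le\lambda^2\,\mathbb E[g(R_t)].$$
The result follows from Lemma 4 and $\lambda^2\le1+\epsilon\le2$. □

If an admissible path expert exists, we can also require each prediction to be the output of some path. It suffices to intersect $A_t$ with $\{\mathsf h(\mathbf x_t)\colon\mathsf h\in\mathsf H\}$, which leaves $e_t(\mathsf h)$ unchanged for admissible $\mathsf h$.

### 5.3. On-line-to-batch conversion

Suppose now that the triples $(\mathbf x_t,A_t,\mathbf y_t)$ are drawn i.i.d. Given a new pair $(\mathbf x,A)$, let $\mathcal H$ draw $t\in[T]$ uniformly and return VOTE$(\mu_t,\mathbf x,A)$. This hypothesis is admissible on every input. Write $e(\mathsf h)=d(\mathsf h(\mathbf x),\mathbf y)+d(\mathsf h(\mathbf x),A)$.

**Corollary 6.** *For a concave loss profile $g$ and any $\delta\in(0,1)$, with probability at least $1-\delta$ over the sample,*
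$$\mathbb E\big[g(d(\mathcal H(\mathbf x,A),\mathbf y))\big]\le(1+\epsilon)\min_{\mathsf h\in\mathsf H}\mathbb E[g(e(\mathsf h))]+\frac{4D}{\sqrt T}+3\sqrt{\frac{\log(2/\delta)}{2T}}.$$

*Proof.* Let $\Delta=\sqrt{\log(2/\delta)/(2T)}$. The vector $\mu_t$ depends only on earlier examples. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$, the risk of $\mathcal H$ exceeds the average on-line loss by at most $\Delta$. Here the on-line losses are averaged over the draws of VOTE.

Let $\mathsf h^*$ attain the minimum. By Hoeffding's inequality, with the same probability, the average of $g(e_t(\mathsf h^*))$ exceeds its expectation by at most $\Delta$. Theorem 5 and the union bound complete the proof, since $2+\epsilon\le3$. □

## 6. General monotone losses

Concavity allowed us to ignore the fluctuations of the final draw. In the absence of constraints, these can be controlled directly. Let $A=\Sigma^l$, so that $\widehat q=q^\circ$, and replace the last line of VOTE by the following, where $U=U(q)$ and $\alpha=\alpha_\tau$.

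- If $|U|>\theta^{-5}$, draw the labels independently according to $q^\circ$.
- Otherwise, draw an extension $\beta$ of $\alpha$ to all of $U$ with probability $\mu(\beta)/\mu(\alpha)$. Predict the labels selected by $\beta$ on $U$, and $c_k$ elsewhere.

In the second case, $|\beta|\le N-1+\theta^{-5}<n$.

**Theorem 7.** *Suppose that $A_t=\Sigma^l$ for all $t$. For any loss profile $g$, Algorithm 2 with this final draw satisfies*
$$\sum_{t=1}^T\mathbb E\Big[g\Big(\frac{d(\widehat{\mathbf y}_t,\mathbf y_t)}{1+\epsilon}\Big)\Big]\le\min_{\mathsf h\in\mathsf H}\sum_{t=1}^Tg\big(d(\mathsf h(\mathbf x_t),\mathbf y_t)\big)+\epsilon T+2D\sqrt T.$$

For example, suppose that some path expert makes at most $r$ errors on a fraction $\phi$ of the rounds. With $g(s)=\mathbf 1_{s>r}$, the learner makes at most $(1+\epsilon)r$ errors on an expected fraction of at least $\phi-\epsilon-2D/\sqrt T$.

*Proof.* We use the hypotheses of Theorem 3 and the notation of its proof. We claim that
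$$\Pr\big[d(\widehat{\mathbf y},\mathbf y)>\lambda^2s\mid\alpha_\tau\big]\le F+\theta.\tag{11}$$

Suppose first that $|U|>\theta^{-5}$. If $\alpha_\tau$ is not good, then $F\ge1$ and (11) is trivial. Otherwise, $d(\widehat{\mathbf y},\mathbf y)$ is a sum of independent Bernoulli variables whose mean $Z$ satisfies $\theta^{-3}\le V\le Z\le\lambda s$. Its variance is at most $Z$. By Chebyshev's inequality, it exceeds $(1+\theta)Z$ with probability at most $1/(\theta^2Z)\le\theta$. Since $(1+\theta)Z\le\lambda^2s$, (11) follows.

Suppose next that $|U|\le\theta^{-5}$. For an extension $\beta$ with $\nu(\beta)>0$, let $\xi(\beta)=\sum_{k\in B}(1-q_k^{\nu,\beta}(c_k))$. The word $\widehat{\mathbf y}$ determined by $\beta$ satisfies
$$s\ge\|q^{\nu,\beta}-\mathbf y\|\ge d(\widehat{\mathbf y},\mathbf y)-\xi(\beta).$$
Since $|B|\le d(\widehat{\mathbf y},\mathbf y)$, the inequality $\xi(\beta)\le\theta|B|$ implies $d(\widehat{\mathbf y},\mathbf y)\le s/(1-\theta)\le\lambda^2s$. By consistency and $\nu\le\mu$,
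$$\sum_\beta\frac{\nu(\beta)}{\mu(\alpha)}\,\xi(\beta)\le\sum_{k\in B}v_k\le\theta^2|B|.$$
By Markov's inequality, the extensions with $\xi(\beta)>\theta|B|$ have total weight at most $\theta$ under $\nu/\mu(\alpha)$. There are none if $B$ is empty. The total weight of all extensions under $(\mu-\nu)/\mu(\alpha)$ is $1-\pi_\tau\le F$. This proves (11).

By (4) and (11), $\Pr[d(\widehat{\mathbf y},\mathbf y)>\lambda^2s]\le\lambda\eta+\theta$. Choosing $\nu$ as in the proof of Theorem 5 and applying (10), we obtain
$$\mathbb E\big[g\big(d(\widehat{\mathbf y}_t,\mathbf y_t)/\lambda^2\big)\big]\le\lambda\,\mathbb E[g(R_t)]+\theta\le\mathbb E[g(R_t)]+\epsilon,$$
since $\lambda-1+\theta\le\epsilon$. The result follows from Lemma 4 and $\lambda^2\le1+\epsilon$. □

## 7. Lower bounds

In this section, we show that the factor $1+\epsilon$ in Theorem 5 is needed, that concavity cannot simply be dropped, and that the order of the marginals must grow polynomially in $1/\epsilon$. All examples have $\Sigma=\{0,1\}$, no constraints, and two experts that always predict $0^l$ and $1^l$. Path experts are then binary words.

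We say that a learner is *efficient with factor $c$* if it runs in time polynomial in $l$ and $T$, and if its expected cumulative loss is at most $c$ times that of the best path expert plus $\mathrm{poly}(l)\,T^{1-\gamma}$, for a constant $\gamma>0$. The learner may be randomized and may predict any word.

**Proposition 8.** *Unless NP = RP:*

*(i) no learner is efficient with factor $1$ for the concave profile $g(s)=\min(1,2s/l)$;*

*(ii) no learner is efficient with any finite factor for the profiles $g(s)=\mathbf 1_{s>r}$, where $r<l$ is part of the input.*

*Proof.* (i) Consider an instance of Max-Cut with vertex set $[l]$, $l$ even, and edge set $E$. At each round, draw an edge $uv$ uniformly, and then draw the target uniformly subject to $y^u\ne y^v$.

For a word $\mathbf z$, we have $d(\mathbf z,\mathbf y)=S+X$, where $S\sim\mathrm{Bin}(l-2,1/2)$ is independent of $X$ and of the edge. The variable $X$ equals $1$ if $z^u=z^v$, and is uniform on $\{0,2\}$ otherwise. The second difference $g(S)-2g(S+1)+g(S+2)$ equals $-2/l$ if $S=l/2-1$, and zero otherwise. Therefore
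$$\mathbb E[g(d(\mathbf z,\mathbf y))]=\mathbb E[g(S+1)]-b\cdot\mathrm{cut}(\mathbf z),\qquad b=\frac{\Pr[S=l/2-1]}l\ge\frac1{l^2},$$
where $\mathrm{cut}(\mathbf z)$ is the fraction of edges cut by $\mathbf z$.

The prediction $\widehat{\mathbf y}_t$ is independent of $\mathbf y_t$. For a polynomially large $T$ and a uniform $t$, the guarantee thus puts $\mathbb E[\mathrm{cut}(\widehat{\mathbf y}_t)]$ within $1/(3|E|)$ of the optimum. By Markov's inequality, $\widehat{\mathbf y}_t$ is a maximum cut with probability at least $2/3$.

(ii) Given $m$ binary words and a radius $r$, it is NP-complete to decide whether some word is within distance $r$ of all of them (Frances & Litman, 1997). Draw the targets uniformly from the $m$ words. If such a center exists, the best path expert has loss zero. For a polynomially large $T$, the learner's average expected loss is then at most $1/(3m)$. Every word that is not a center has expected loss at least $1/m$. Hence, for a uniform $t$, the prediction $\widehat{\mathbf y}_t$ is a center with probability at least $2/3$. □

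**Proposition 9.** *Suppose that a randomized rule computes $\widehat q$ from the marginals of order $n$ of a distribution over path experts, and satisfies (3) with $\lambda=1+\epsilon$ for all lengths and all distributions. Then $n\ge1/\epsilon-2$.*

*Proof.* Let $l=n+1$ and suppose that $\epsilon<1/(l+1)$. The uniform distributions over the words of even weight and over the words of odd weight have the same marginals of order $n$. They therefore yield the same law for $X=\|\widehat q-0^l\|=l-\|\widehat q-1^l\|$.

For $a\in\{0,\dots,l\}$, let $I_a=[a-\epsilon(l-a),\,a+\epsilon a]$. Apply (3) to the distribution with the parity of $a$, first with $(\mathbf y,s)=(0^l,a)$ and then with $(\mathbf y,s)=(1^l,l-a)$. Adding the two bounds gives
$$\Pr[X\in I_a]\ge2^{1-l}\binom la-\epsilon.$$
The intervals $I_a$ are disjoint. Summing over $a$ gives $1\ge2-(l+1)\epsilon>1$, a contradiction. □

We do not know the right order between $\epsilon^{-1}$ and $\epsilon^{-5}$, or whether Theorem 7 extends to arbitrary automata.

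## 8. Discussion of related work

The scenario and the admissibility automaton are due to Cortes et al. (2014), who build on the path algorithm of Takimoto & Warmuth (2003). Cortes et al. (2015) and Cortes et al. (2019) extended path learning to rational and tropical losses and to count-based gains. Their algorithms achieve factor one, so by Proposition 8 they cannot be polynomial for all the losses considered here unless NP = RP. Without constraints, a factor $2$ for concave losses can be obtained by combining the majority vote with the Lovász extension, which Yu & Blaschko (2015) used as a surrogate for submodular losses. Theorem 5 lowers this factor to $1+\epsilon$ and allows constraints.

The closest work on constraints is that of Rakhlin & Sridharan (2015), who use the Lasserre hierarchy to compete with a class that is pruned as constraints arrive. Their learner predicts one label per round and need not obey the constraints. The constraints come from a known process, and the regret depends on an integrality gap. Here, each prediction is a whole sequence that must satisfy an arbitrary automaton. That prediction can be easy when finding the best hypothesis is hard was shown earlier by Hazan et al. (2012) and Christiano (2014).

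Permanently deleted experts were studied by Shayestehmanesh et al. (2019) for explicitly listed experts. Kale et al. (2016) proved hardness results for sleeping combinatorial experts, where each action is compared with the learner only on the rounds in which it is available. Our benchmark is different, since it charges a path expert on all rounds.

Several of our tools are borrowed. Adding the distance to the feasible set to the loss, as in Section 3, follows a reduction of Cutkosky & Orabona (2018). Local distributions are those of Sherali & Adams (1990), and the decomposition in (8) follows Balas (1979). Conditioning on random coordinates with an entropy potential is the correlation rounding of Barak et al. (2011) and Raghavendra & Tan (2012). Fixing the positions of agreement and rounding the others is the idea behind the closest string scheme of Li et al. (2002).

Standard correlation rounding leaves an additive error $\epsilon l$ in the Hamming distance, which is uninformative when good path experts make $o(l)$ errors. Theorem 3 obtains a relative error at all scales by conditioning only on contested positions and by tracking the information about a single event.

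## References

Balas, E. Disjunctive programming. *Annals of Discrete Mathematics*, 5, 1979.

Barak, B., Raghavendra, P., and Steurer, D. Rounding semidefinite programming hierarchies via global correlation. In *FOCS*, 2011.

Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Christiano, P. Online local learning via semidefinite programming. In *STOC*, 2014.

Cortes, C., Kuznetsov, V., and Mohri, M. Ensemble methods for structured prediction. In *ICML*, 2014.

Cortes, C., Kuznetsov, V., Mohri, M., and Warmuth, M. K. On-line learning algorithms for path experts with non-additive losses. In *COLT*, 2015.

Cortes, C., Kuznetsov, V., Mohri, M., Rahmanian, H., and Warmuth, M. K. Online non-additive path learning under full and partial information. In *ALT*, 2019.

Cutkosky, A. and Orabona, F. Black-box reductions for parameter-free online learning in Banach spaces. In *COLT*, 2018.

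Frances, M. and Litman, A. On covering problems of codes. *Theory of Computing Systems*, 30, 1997.

Hazan, E., Kale, S., and Shalev-Shwartz, S. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.

Kale, S., Lee, C., and Pál, D. Hardness of online sleeping combinatorial optimization problems. In *NIPS*, 2016.

Li, M., Ma, B., and Wang, L. On the closest string and substring problems. *Journal of the ACM*, 49(2), 2002.

Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

Rakhlin, A. and Sridharan, K. Hierarchies of relaxations for online prediction problems with evolving constraints. In *COLT*, 2015.

Shalev-Shwartz, S. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 4(2), 2012.

Shayestehmanesh, H., Azami, S., and Mehta, N. A. Dying experts: efficient algorithms with optimal regret bounds. In *NeurIPS*, 2019.

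Sherali, H. D. and Adams, W. P. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3(3), 1990.

Takimoto, E. and Warmuth, M. K. Path kernels and multiplicative updates. *Journal of Machine Learning Research*, 4, 2003.

Yu, J. and Blaschko, M. B. Learning submodular losses with the Lovász hinge. In *ICML*, 2015.
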